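# Statistical Analysis of Regularized Q-matrix Estimators When the Saturated Model Is Not Identifiable

Claude

*Autonomous unpublished manuscript*

## Abstract

The regularized Q-matrix estimator of Chen, Liu, Xu, and Ying (2015) searches an unrestricted latent class model. Its penalty must therefore choose among parameters that fit equally well and have different Q-matrices. We ask whether it chooses correctly. We work with fixed and known numbers of items and attributes, positive class proportions, response probabilities in $(0,1)$, unpenalized intercepts, and global maximizers.

If every attribute has two pure items and at least one further item, the true model is, up to relabeling, the unique equivalent model of least total item discrimination. This condition on Q is also necessary for the property to hold at all parameter values. Assume it, together with a sign condition satisfied by the DINA, DINO, NIDA, reduced NC-RUM, and C-RUM models. Then a suitably tuned $L_1$ estimator is root-$N$ consistent up to permuting and reversing attributes, even when the Fisher information is singular. With a small fixed penalty and threshold, it recovers Q with exponentially small error probability. A variant with a linear penalty has these properties for every monotone model with such a Q. Counterexamples show that the $L_1$ estimator can fail without the sign condition, the second pure item, or the threshold.

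KEY WORDS: diagnostic classification models, identifiability, lasso, Q-matrix

## 1 Introduction

Diagnostic classification models explain responses to test items through binary latent attributes, such as skills or disorders (Rupp et al., 2010). The Q-matrix records which attributes each item depends on. Chen et al. (2015) showed that it is identifiable in the DINA and DINO models when every attribute is measured by at least three items, two of which are pure, meaning that they measure no other attribute. They also proposed an estimator. It expands each item's logit in all interactions of the attributes and maximizes the likelihood with an $L_1$ or SCAD penalty.

The identifiability theorem compares a DINA model with other DINA models. The estimator compares it with every latent class model having $2^K$ classes, where $K$ is the number of attributes. In this saturated model the likelihood cannot distinguish the $(2^K)!$ assignments of attribute profiles to classes, and these assignments can give different Q-matrices. There may also be a continuum of equivalent parameters. This occurs in the four-attribute simulation of Chen et al. (2015), where the Fisher information has an eight-dimensional null space (Proposition 1). Their outline of consistency, which localizes the estimator through DINA identifiability, does not address either issue.

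In this paper, we ask which of the equivalent parameters the penalty selects. The answer has two parts.

The first is an identification principle. Suppose that the above design condition holds and the true parameter is interior. Then in every equivalent model with $2^K$ classes, the response probabilities of each item span at least their true range. If no range increases, the model is a relabeling of the truth. Gu and Xu (2021) showed that the second pure item is not needed for DINA identifiability. For this principle, the original conditions of Chen et al. (2015) are necessary as well as sufficient (Theorem 2).

The second part concerns estimation. The $L_1$ norm of an item's slopes is at least the range of its logit, with equality when the slopes share a sign. For such items the principle yields an error bound for the $L_1$ estimator, with no condition on the Fisher information (Theorem 3). Deleting the absolute values from the penalty and imposing monotonicity extends the bound to all monotone models with the same design (Theorem 4). We also prove the selection consistency of SCAD for the DINA and DINO models with this design (Theorem 5).

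Several earlier works are related. Fang et al. (2019) identify the saturated model up to relabeling when each attribute has three pure items. Xu (2017) treats a known Q with two identity submatrices, under a further condition that in the DINA model requires a third. Lin and Xu (2026) study identifiability without pure items within Boolean factor models. Regularized estimators are analyzed by Chen et al. (2017), Xu and Shang (2018), Ma et al. (2023), and Zhang et al. (2026). To our knowledge, these analyses rest on identifiability of the model being fitted, whereas here the penalty supplies the identification. The idea of choosing among equivalent parameters by an $L_1$ criterion is familiar from factor rotation (Jennrich, 2006; Liu et al., 2023).

Section 2 presents the identification results, Section 3 the estimators, and Section 4 the counterexamples. Proofs are given in the appendices.

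## 2 The identification results

### 2.1 The saturated model

Each of $N$ independent subjects has an attribute profile $\alpha\in\{0,1\}^K$ and a response vector $R=(R^1,\dots,R^J)\in\{0,1\}^J$. A parameter $\theta=(c,p)$ consists of response probabilities $c_{j,\alpha}$ and class proportions $p_\alpha$. It gives the distribution

$$P_\theta(r)=\sum_\alpha p_\alpha\prod_{j=1}^J c_{j,\alpha}^{r_j}(1-c_{j,\alpha})^{1-r_j}.$$

Let $\bar\Theta$ be the compact set of all such parameters, and let $\Theta$ be the subset with all $c_{j,\alpha}\in(0,1)$. Zero proportions are allowed in both. For $\theta\in\Theta$, write

$$f_j(\alpha)=\operatorname{logit}c_{j,\alpha}=\sum_{S\subset\{1,\dots,K\}}\beta^j_S\,\alpha_S,\qquad \alpha_S=\prod_{k\in S}\alpha_k. \tag{1}$$

The coefficients with $S\ne\emptyset$ are the *slopes*, and $|\beta^j|_1=\sum_{S\neq\emptyset}|\beta^j_S|$. The matrix $Q(\theta)$ has $q_{jk}=1$ if $c_{j,\alpha}$ depends on $\alpha_k$, that is, if $\beta^j_S\ne0$ for some $S\ni k$.

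Throughout, $\theta$ denotes the true parameter, $P=P_\theta$, and $Q=Q(\theta)$. We assume that $Q$ has no zero row.

**Example 1** *Let $S_j=\{k:q_{jk}=1\}$. The standard models are as follows.*

- *DINA: $c_{j,\alpha}=g_j+(1-s_j-g_j)\alpha_{S_j}$, with $0<g_j<1-s_j<1$.*
- *DINO: $c_{j,\alpha}=1-s_j-(1-s_j-g_j)\prod_{k\in S_j}(1-\alpha_k)$, with the same constraints.*
- *Reduced NC-RUM: $c_{j,\alpha}=\pi_j\prod_{k\in S_j}r_{jk}^{1-\alpha_k}$, with $\pi_j,r_{jk}\in(0,1)$. The NIDA model is a special case.*
- *C-RUM: $f_j(\alpha)=\beta_0^j+\sum_{k\in S_j}\beta_k^j\alpha_k$, with $\beta_k^j>0$ for $k\in S_j$.*

### 2.2 Some concepts and conditions

**Definition 1** *Two parameters are equivalent if they give the same distribution of $R$. For a permutation $\sigma$ of $\{0,1\}^K$, the relabeling $\theta^\sigma$ has entries $c_{j,\sigma(\alpha)}$ and $p_{\sigma(\alpha)}$. We call $\sigma$ a cube symmetry if it permutes the attributes and replaces some of the $\alpha_k$, possibly none, by $1-\alpha_k$.*

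We write $Q\sim Q'$ if the two matrices agree up to column order. Every relabeling is equivalent to $\theta$. A cube symmetry also satisfies $Q(\theta^\sigma)\sim Q$.

**Definition 2** *The discrimination of item $j$ is $d_j(\theta)=\max_\alpha f_j(\alpha)-\min_\alpha f_j(\alpha)$. The total discrimination is $D(\theta)=\sum_j d_j(\theta)$.*

Both quantities are invariant under all relabelings. We use the following conditions.

- **C1** $\theta\in\Theta$ and $p_\alpha>0$ for all $\alpha$.
- **C2** Each attribute has at least two pure items.
- **C3** Each attribute is associated with at least three items.
- **C4** After some cube symmetry, the slopes of each item are all nonnegative or all nonpositive.
- **C5** The model is monotone: $c_{j,\alpha}\le c_{j,\alpha'}$ whenever $\alpha\le\alpha'$ coordinatewise.

Conditions C2 and C3 are A6 and A5 of Chen et al. (2015). Under C2, we order the items so that items $k$ and $K+k$ are pure for attribute $k$. We write $\alpha\oplus k$ for $\alpha$ with its $k$th entry reversed, and call $\{\alpha,\alpha\oplus k\}$ an edge.

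### 2.3 Identification by least discrimination

We first measure how far the saturated model is from being identifiable.

**Proposition 1** *Assume C1 and C2. Let $m$ be the number of edges on which every item $j>2K$ has a constant response probability.*

1. *The Fisher information of the saturated model at $\theta$ has nullity $2m$.*
2. *If $m=0$, every equivalent parameter in $\bar\Theta$ is a relabeling of $\theta$.*
3. *If $m>0$, a curve of equivalent parameters passes through $\theta$. For $K\ge2$, its other points have Q-matrices with more ones than $Q$.*

In the DINA model, only pure items distinguish the zero profile from a unit vector $e_k$. Hence $m=0$ exactly when every attribute has three pure items. The matrix $Q_2$ in Section 4.1 of Chen et al. (2015) has $K=4$, two pure items per attribute, and an item for every pair of attributes. It therefore has $m=4$.

The next theorem shows that equivalent parameters can differ from the truth only by widening the range of some item.

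**Theorem 1** *Assume C1–C3, and let $\bar\theta\in\bar\Theta$ be equivalent to $\theta$.*

1. *For every item $j$, $\{c_{j,\alpha}:\alpha\in\{0,1\}^K\}\subset\{\bar c_{j,\alpha}:\alpha\in\{0,1\}^K\}$.*
2. *If for every $j$ these two sets have the same minimum and the same maximum, then $\bar\theta$ is a relabeling of $\theta$.*

The competitor $\bar\theta$ need not be monotone or have any pure item.

**Theorem 2** *For a matrix $Q$ without zero rows, the following are equivalent.*

- *(a) $Q$ satisfies C2 and C3.*
- *(b) Every $\theta$ satisfying C1 and $Q(\theta)=Q$ is, up to relabeling, the unique minimizer of $D$ among the parameters in $\Theta$ equivalent to it.*
- *(c) The conclusion of (b) holds for every DINA parameter satisfying C1 with this Q-matrix.*

## 3 Q-matrix estimation with a penalty

### 3.1 The $L_1$ regularized estimator

Let $P_N$ be the empirical distribution of the responses, and let $\ell_N(\bar\theta)=\sum_rP_N(r)\log P_{\bar\theta}(r)$. The $L_1$ estimator is

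$$\hat\theta\in\arg\max_{\bar\theta\in\Theta}\Big\{\ell_N(\bar\theta)-\sum_{j}\lambda_j|\bar\beta^j|_1\Big\}. \tag{2}$$

This is the estimator of Chen et al. (2015) in representation (1), with the convention that intercepts are not penalized. The tuning parameters may depend on the data, provided that $0<\lambda\le\lambda_j\le W\lambda$ for a deterministic $\lambda=\lambda_N$ and a fixed $W$. Define

$$\Delta_N=\mathrm{KL}(P_N\|P),\qquad \eta=\lambda+\Delta_N/\lambda .$$

**Theorem 3** *Assume C1–C4. There are constants $\eta_0,C>0$, depending only on $\theta$ and $W$, with the following property. Whenever $\eta\le\eta_0$, a maximizer of (2) exists, and every maximizer satisfies*

$$\|\hat\theta-\theta^\sigma\|\le C\eta$$

*for some cube symmetry $\sigma$. Here $\|\cdot\|$ is the maximum norm in the coordinates $f_j(\alpha)$ and $p_\alpha$.*

**Proposition 2** *Each model in Example 1 satisfies C4. So does any test that mixes DINA, NIDA, reduced NC-RUM, and C-RUM items.*

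Thus the single criterion (2) serves all five models, without knowledge of which one generated the data.

### 3.2 An estimator for general monotone models

A monotone model need not satisfy C4, and Section 4 shows that (2) can then select a wrong Q-matrix. For a monotone item, however,

$$d_j=f_j(\mathbf 1)-f_j(\mathbf 0)=\sum_{S\ne\emptyset}\beta^j_S.$$

This suggests deleting the absolute values from the penalty:

$$\hat\theta\in\arg\max_{\bar\theta\in\Theta,\ \bar\theta\text{ monotone}}\Big\{\ell_N(\bar\theta)-\sum_j\lambda_j\sum_{S\ne\emptyset}\bar\beta^j_S\Big\}. \tag{3}$$

**Theorem 4** *Assume C1–C3 and C5. The conclusion of Theorem 3 holds for (3), with $\sigma$ a permutation of the attributes.*

For a threshold $\tau\geq0$, let $\hat Q_\tau$ have entries

$$\hat q_{jk}=I\big(|\hat\beta^j_S|>\tau\text{ for some }S\ni k\big).$$

Thresholding is a known way to avoid the irrepresentable condition in regression (Meinshausen and Yu, 2009).

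**Corollary 1** *Consider (2) under C1–C4, or (3) under C1–C3 and C5.*

1. *If $\lambda\to0$ and $N\lambda\to\infty$, then $\hat\theta$ is consistent up to a cube symmetry. If $\lambda\asymp N^{-1/2}$, its error is $O_p(N^{-1/2})$.*
2. *There are constants $C',\tau_0,b>0$ such that $\hat Q_\tau\sim Q$ whenever $C'\eta<\tau\le\tau_0$. In particular, if $2C'\lambda<\tau\le\tau_0$, then*
$$\Pr(\hat Q_\tau\sim Q)\ge 1-2^{J+1}e^{-bN\lambda^2}.$$
3. *For (2) under the DINA or DINO model, one may instead estimate $S_j$ by the index of the largest absolute slope of item $j$. The same bound holds whenever $2C'\lambda<\tau_0$.*

### 3.3 Computation via the EM algorithm

Chen et al. (2015) compute (2) by the EM algorithm with coordinate descent. The M-step for (3) has a simple form. The E-step gives the expected numbers of positive and negative responses to item $j$ in each class. The penalty converts $N\lambda_j$ positive responses into negative ones in class $\mathbf 1$, and does the reverse in class $\mathbf 0$. If the adjusted counts are positive, the update is the isotonic regression of the adjusted proportions, weighted by class size (Robertson et al., 1988). Neither algorithm is guaranteed to reach a global maximizer.

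### 3.4 The SCAD estimator

Let $\rho_\lambda$ be the SCAD penalty of Fan and Li (2001) with the usual constant 3.7. It is even and nondecreasing in $|x|$. It equals $\lambda|x|$ for $|x|\le\lambda$ and $2.35\lambda^2$ for $|x|\ge3.7\lambda$. The SCAD estimator maximizes $\ell_N(\bar\theta)-\sum_j\sum_{S\ne\emptyset}\rho_\lambda(\bar\beta^j_S)$ over $\Theta$. Theorem 1 supplies the missing localization step for the consistency asserted by Chen et al. (2015).

**Theorem 5** *Assume C1–C3 and the DINA or DINO model. Let $\lambda\to0$ and $\sqrt N\lambda\to\infty$. With probability tending to one, a SCAD maximizer exists, and every maximizer has exactly one nonzero slope per item and satisfies $Q(\hat\theta)\sim Q$.*

## 4 Counterexamples

In this section $K=2$, all $\lambda_j$ equal $\lambda$, $\lambda\to0$, and $N\lambda\to\infty$. The threshold is any sequence $\tau\to0$, including $\tau=0$.

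### 4.1 Conjunctive and disjunctive items in one test

**Proposition 3** *Consider a test with three pure items for each attribute, ten DINA items with row $(1,1)$, and ten DINO items with row $(1,1)$. Let $s_j=g_j=0.2$, and let all $p_\alpha$ be positive. Then the $L_1$ estimator satisfies $\Pr(\hat Q_\tau\sim Q)\to0$. So does the SCAD estimator if $\sqrt N\lambda\to\infty$.*

Here the saturated model is identifiable up to relabeling and its information matrix is nonsingular. Both penalties select a wrong labeling. Theorem 4 applies to this test, so the estimator (3) corrects the failure.

### 4.2 An identifiable design with a single pure item

Gu and Xu (2021, Theorem 1) showed that Q and the DINA parameters are jointly identifiable if and only if three conditions hold: Q contains an identity submatrix, the remaining rows form a matrix with distinct columns, and C3 holds. The following matrix meets these conditions.

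**Proposition 4** *Let $Q$ have rows $(1,0),(1,0),(0,1),(1,1),(1,1)$. On a nonempty open set of DINA parameters satisfying C1, the $L_1$ estimator satisfies $\Pr(\hat Q_\tau\sim Q)\to0$.*

### 4.3 The estimator without thresholding

**Proposition 5** *There is a DINA model satisfying C1, with $J=6$ and three pure items per attribute, such that the $L_1$ estimator satisfies $\Pr(Q(\hat\theta)\sim Q)\to0$ whenever $\sqrt N\lambda\to\infty$.*

Chen et al. (2015) note that their $L_1$ argument needs the irrepresentable condition of Zhao and Yu (2006). Proposition 5 shows that this condition can fail even for the simplest designs.

## 5 Concluding remarks

Under C1–C3, the true model has the least total discrimination among equivalent models with $2^K$ classes. The $L_1$ estimator works under C4 because its penalty bounds this quantity from above and equals it at the truth. The estimator (3) penalizes the quantity directly and so covers all monotone models.

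Three questions remain. Theorem 2 characterizes the designs on which least discrimination identifies the truth, but for the $L_1$ criterion we have shown only that C2 cannot be replaced by DINA identifiability. Our constants come from compactness arguments and do not describe growing $J$ or $K$. Finally, we have assumed that $K$ is known, and the proof of Proposition 4 shows how a single spare class can mislead the penalty.

## A Some technical constructions

**Standardized responses.** Assume C1 and C2. We center the pure items, in the spirit of Proposition 3 of Chen et al. (2015). For $j\in\{k,K+k\}$, let $u_j\neq v_j$ be the true response probabilities at $\alpha_k=0$ and $\alpha_k=1$. Set

$$X_j^{(1)}=\frac{R^j-u_j}{v_j-u_j},\quad X_j^{(0)}=1-X_j^{(1)},\quad Y_a=\prod_kX_k^{(a_k)},\quad Y'_b=\prod_kX_{K+k}^{(b_k)}$$

for $a,b\in\{0,1\}^K$. Let $Z=(R^{2K+1},\dots,R^J)$, and define $T_r(a,b)=E[Y_aY'_b\,I(Z=r)]$. The variables $X_j^{(0)},X_j^{(1)}$ form a basis for functions of $R^j$. Hence the matrices $T_r$ are an invertible linear transform of the distribution of $R$.

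For $\bar\theta\in\bar\Theta$, let $t^{(1)}_{j,\gamma}=(\bar c_{j,\gamma}-u_j)/(v_j-u_j)$ and $t^{(0)}_{j,\gamma}=1-t^{(1)}_{j,\gamma}$. Let $z_\gamma$ and $\bar z_\gamma$ be the laws of $Z$ in class $\gamma$ under $\theta$ and $\bar\theta$. Under $\bar\theta$,

$$T_r=A\,\operatorname{diag}\{\bar p_\gamma\bar z_\gamma(r)\}\,B^\top,\qquad A(a,\gamma)=\prod_kt_{k,\gamma}^{(a_k)},\quad B(b,\gamma)=\prod_kt_{K+k,\gamma}^{(b_k)}. \tag{4}$$

The columns of $A$ and $B$ sum to one. At $\bar\theta=\theta$, both matrices are the identity. The next lemma starts from the classical diagonalization argument for latent class models (Anderson, 1954).

**Lemma 1** *Let $\bar\theta$ be equivalent to $\theta$.*

1. *$A$ and $B$ are invertible, and all $\bar p_\gamma$ are positive. If $A(a,\gamma)\ne0$ or $B(a,\gamma)\ne0$, then $z_a=\bar z_\gamma$.*
2. *If $A$ and $B$ are nonnegative, then $\bar\theta$ is a relabeling of $\theta$.*

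*Part 1 does not require the entries of $Z$ to be conditionally independent of one another.*

**Proof.** Summing (4) over $r$ gives

$$A\operatorname{diag}(\bar p)B^\top=\operatorname{diag}(p), \tag{5}$$

so the three factors on the left are invertible. By (4) and (5),

$$A\operatorname{diag}\{\bar z_\gamma(r)\}\operatorname{diag}(\bar p)B^\top=\operatorname{diag}\{z_a(r)\}A\operatorname{diag}(\bar p)B^\top .$$

Canceling gives $A(a,\gamma)\{\bar z_\gamma(r)-z_a(r)\}=0$ for all $r$. Transposing (4) and (5) gives the same identity for $B$.

If $A,B\ge0$, the off-diagonal entries of (5) force $A(a,\gamma)B(b,\gamma)=0$ for $a\ne b$. Thus column $\gamma$ of both matrices is the unit vector at a common profile $\sigma(\gamma)$. Invertibility makes $\sigma$ a permutation. Summing these columns over $\{a:a_k=1\}$ gives $t^{(1)}_{k,\gamma}=t^{(1)}_{K+k,\gamma}=\sigma(\gamma)_k$. Finally, $\bar p_\gamma=p_{\sigma(\gamma)}$ by (5), and $\bar z_\gamma=z_{\sigma(\gamma)}$ by part 1. ■

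**The null space.** Let $\dot P$ be the derivative of $\bar\theta\mapsto P_{\bar\theta}$ at $\theta$. Let $\delta$ be a direction with $\sum_\alpha\delta p_\alpha=0$. For $j\in\{k,K+k\}$, write the first-order change in $c_{j,\alpha}$ as

$$\delta c_{j,\alpha}=x_{j,\alpha}(c_{j,\alpha\oplus k}-c_{j,\alpha}).$$

A positive $x_{j,\alpha}$ moves this probability inward, toward the item's other value. A negative one moves it outward.

**Lemma 2** *$\dot P\delta=0$ if and only if, for all $\alpha$ and $k$,*

$$p_\alpha x_{k,\alpha}\,z_\alpha+p_{\alpha\oplus k}\,x_{K+k,\alpha\oplus k}\,z_{\alpha\oplus k}=0, \tag{6}$$

$$\delta p_\alpha=p_\alpha\sum_{j\le2K}x_{j,\alpha},\qquad \delta c_{j,\alpha}=0\ \text{ for } j>2K. \tag{7}$$

**Proof.** The derivative of column $\alpha$ of $A$ has entry $x_{k,\alpha}$ in row $\alpha\oplus k$, entry $-\sum_kx_{k,\alpha}$ in row $\alpha$, and zeros elsewhere. The same holds for $B$ with $x_{K+k,\alpha}$.

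Now differentiate (4). Entry $(\alpha\oplus k,\alpha)$ is the left side of (6) evaluated at $r$. Entry $(\alpha,\alpha)$ is

$$\Big(\delta p_\alpha-p_\alpha\sum_{j\le2K}x_{j,\alpha}\Big)z_\alpha(r)+p_\alpha\,\delta z_\alpha(r).$$

All other entries vanish. Since $z_\alpha$ sums to one and $\delta z_\alpha$ sums to zero, the diagonal entries vanish for all $r$ exactly when (7) holds. ■

**Lemma 3**

1. *For every parameter in $\Theta$, $d_j\le|\beta^j|_1$. Equality holds if the slopes of item $j$ share a sign.*
2. *Let $h:\{0,1\}^K\to\{0,1\}$. If $h$ has exactly one nonzero slope, or its absolute slopes sum to one, then $h=\alpha_S$ or $h=1-\alpha_S$ for some $S\ne\emptyset$.*
3. *If every coordinate of a permutation $\sigma$ has this form, then $\sigma$ is a cube symmetry.*

**Proof.** Part 1 follows from $|\alpha_S-\alpha'_S|\le1$. For equality, compare $\mathbf 1$ with $\mathbf 0$. For part 2, Möbius inversion shows that $h$ has integer coefficients, so in either case it has a single nonzero slope. For part 3, each coordinate of $\sigma$ equals one on half of the profiles, which forces $|S|=1$. Bijectivity makes these $K$ singletons distinct. ■

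**Sampling error.** We have $\Delta_N\le\sum_r\{P_N(r)-P(r)\}^2/P(r)$. Hence $\Delta_N=O_p(1/N)$, and Hoeffding's inequality gives

$$\Pr(\Delta_N>\lambda^2)\le2^{J+1}e^{-bN\lambda^2},\qquad b=2\Big/\sum_rP(r)^{-1}. \tag{8}$$

When $N\lambda\to\infty$, an event therefore has probability tending to one if it eventually holds along every sequence of samples with $\Delta_N=o(\lambda)$. When $\sqrt N\lambda\to\infty$, it suffices to consider sequences with $\Delta_N=o(\lambda^2)$.

## B Proof of Theorems

**Proof of Theorem 1.** Each row $a$ of $A$ has a nonzero entry $A(a,\gamma)$. By Lemma 1, $z_a=\bar z_\gamma$, so $c_{j,a}=\bar c_{j,\gamma}$ for all $j>2K$.

Next fix $k$. By C3 there is a profile $a$ with $z_a\ne z_{a\oplus k}$. Choose $\gamma$ with $A(a,\gamma)\ne0$. Lemma 1 forces $A(a\oplus k,\gamma)=0$. These two products differ only in their $k$th factor. Therefore $t_{k,\gamma}^{(1-a_k)}=0$, that is, $\bar c_{k,\gamma}=c_{k,a}$. Exchanging $a$ and $a\oplus k$ produces the other value of item $k$. The same argument with $B$ handles item $K+k$. This proves part 1.

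Under the hypothesis of part 2, all $t^{(1)}_{j,\gamma}$ lie in $[0,1]$. Thus $A,B\ge0$, and Lemma 1(2) applies. ■

**Proof of Theorem 2.** Theorem 1 shows that (a) implies (b), and (c) is a special case of (b). Suppose that (a) fails.

*Case 1: some attribute $k$ has at most one pure item.* In a DINA model, the classes $\mathbf 0$ and $e_k$ differ only on that item, if it exists. Move a small mass $\omega>0$ from $\mathbf 0$ to $e_k$. If there is a pure item $j$, also replace $c_{j,e_k}$ by

$$\frac{p_{e_k}(1-s_j)+\omega g_j}{p_{e_k}+\omega}.$$

The distribution is unchanged and $D$ does not increase. This gives infinitely many parameters, whereas there are finitely many relabelings. Hence (c) fails.

*Case 2: some attribute $k$ has two pure items and no other item.* Take a DINA model in which $\alpha_k$ is independent of the other attributes. These two items are then independent of the rest. Proposition 1(3), applied to them with $K=1$, gives a curve of equivalent parameters. Near $\theta$, these are DINA parameters satisfying C1 with the same Q-matrix. Two of them that are not relabelings of each other cannot both be the unique minimizer. Hence (c) fails. ■

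For $w\in[1,W]^J$, let $D_w=\sum_jw_jd_j$. The next lemma is a stable form of Theorem 1. Its first step verifies a null space property of the kind used in compressed sensing (Cohen et al., 2009).

**Lemma 4** *Assume C1–C3. There are $\epsilon,\kappa,L>0$ such that the following holds for all $w\in[1,W]^J$ and $\bar\theta\in\Theta$. If $\|P_{\bar\theta}-P\|_1\le\epsilon$ and $D_w(\bar\theta)\le D_w(\theta)+\epsilon$, then*

$$\kappa\min_\sigma\|\bar\theta-\theta^\sigma\|\le D_w(\bar\theta)-D_w(\theta)+L\|P_{\bar\theta}-P\|_1, \tag{9}$$

*where $\sigma$ ranges over all permutations of $\{0,1\}^K$.*

**Proof.** We use the coordinates $(f,p)$. Define

$$d'_j(\delta)=\max_{\alpha\in\arg\max f_j}\delta f_j(\alpha)-\min_{\alpha\in\arg\min f_j}\delta f_j(\alpha),\qquad D'_w=\sum_jw_jd'_j .$$

Then $D_w(\theta+\delta)-D_w(\theta)\ge D'_w(\delta)$.

*Step 1: $D'_w(\delta)>0$ if $\dot P\delta=0$ and $\delta\ne0$.* By (7), $d'_j(\delta)=0$ for $j>2K$. For each $k$, choose $a$ with $z_a\ne z_{a\oplus k}$. Distinct probability vectors are linearly independent. Hence (6), applied at $a$ and at $a\oplus k$, gives $x_{j,a}=x_{j,a\oplus k}=0$ for $j\in\{k,K+k\}$. Each such item thus keeps one maximal and one minimal entry fixed, so $d'_j(\delta)\ge0$.

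Since $\delta\ne0$, (7) shows that some $x_{j,\alpha}$ is nonzero. By (6), some $x_{j,\alpha}$ is then negative. That entry moves outward, so $d'_j(\delta)>0$ for its item.

*Step 2: the local bound.* The open sets $\{(\delta,w):D'_w(\delta)+n\|\dot P\delta\|_1>0\}$ increase with $n$. By Step 1 they cover the compact set $\{\|\delta\|=1\}\times[1,W]^J$. By compactness and homogeneity, there are $L,\kappa>0$ with

$$D'_w(\delta)+L\|\dot P\delta\|_1\ge2\kappa\|\delta\|\quad\text{for all }\delta\text{ and }w.$$

Also, $\|\dot P\delta\|_1\le\|P_{\theta+\delta}-P\|_1+O(\|\delta\|^2)$. Thus (9) holds in a neighborhood of $\theta$, uniformly in $w$. By invariance it holds near every relabeling.

*Step 3: localization.* Suppose that no $\epsilon$ forces $\bar\theta$ into these neighborhoods. Then there are $\theta^n$ outside them, and weights $w^n$, with $P_{\theta^n}\to P$ and $D_{w^n}(\theta^n)\le D_{w^n}(\theta)+1/n$. Pass to a subsequence converging in $\bar\Theta$. Its limit $\theta^*$ is equivalent to $\theta$.

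By Theorem 1(1), each $d_j(\theta^n)$ has a limit in $[d_j(\theta),\infty]$. This limit equals $d_j(\theta)$ only if item $j$ has the same extreme values under $\theta^*$ and $\theta$. Since the weights lie in $[1,W]$, the bound on $D_{w^n}$ forces equality for every $j$. By Theorem 1(2), $\theta^*$ is a relabeling of $\theta$, which is a contradiction. ■

**Proof of Theorems 3 and 4.** For Theorem 3, first replace $\theta$ by the relabeling in C4. Put $w_j=\lambda_j/\lambda$, and write either penalty as $\lambda H_w$. In both cases $H_w\ge D_w$ on the feasible set, $\theta$ is feasible, and $H_w(\theta)=D_w(\theta)$.

*The error bound.* Let $\bar\theta$ be any feasible point whose criterion is at least that of $\theta$. Put $G=H_w(\bar\theta)-H_w(\theta)$ and $e=\|P_{\bar\theta}-P\|_1$. Then

$$\mathrm{KL}(P_N\|P_{\bar\theta})+\lambda G\le\Delta_N.$$

Pinsker's inequality gives $e^2\le4\,\mathrm{KL}(P_N\|P_{\bar\theta})+4\Delta_N$, and hence

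$$e^2/4+\lambda G\le2\Delta_N. \tag{10}$$

Note that $\lambda\le\eta$, $\Delta_N\le\lambda\eta$, and $G\ge D_w(\bar\theta)-D_w(\theta)\ge-WD(\theta)$. Thus (10) gives $G\le2\eta$ and $e^2\le8\eta^2+4WD(\theta)\eta$. For small $\eta$, Lemma 4 applies and yields

$$\kappa\min_\sigma\|\bar\theta-\theta^\sigma\|\le G+Le.$$

In particular, $G\ge-Le$. Substituting into (10) gives $e^2/4\le2\eta^2+L\eta e$, so $e\le(4L+3)\eta$. Therefore $\|\bar\theta-\theta^\sigma\|\le C\eta$ for some permutation $\sigma$. The set of such $\bar\theta$ is closed and bounded in the coordinates $(f,p)$, so a maximizer exists. It remains to identify $\sigma$.

*The labeling for (2).* The penalty is Lipschitz, so $H_w(\theta^\sigma)\le H_w(\theta)+O(\eta)$. By Lemma 3(1),

$$|\beta^j(\theta^\sigma)|_1\ge d_j(\theta)=|\beta^j(\theta)|_1\quad\text{for every }j.$$

There are finitely many permutations. For small $\eta$ we therefore have

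$$|\beta^j(\theta^\sigma)|_1=d_j(\theta)\quad\text{for every }j. \tag{11}$$

Under $\theta^\sigma$, the logit of the pure item $k$ is a constant plus or minus $d_k(\theta)\sigma(\alpha)_k$. By (11) and Lemma 3(2–3), $\sigma$ is a cube symmetry.

*The labeling for (3).* The set of monotone parameters is closed and contains $\bar\theta$. Since there are finitely many permutations, $\theta^\sigma$ is monotone for small $\eta$. The pure items then show that $\sigma$ preserves the coordinatewise order. It maps chains of $K+1$ profiles to chains of $K+1$ profiles, so it preserves the number of ones. Hence it permutes the unit vectors, and $\sigma(\alpha)\ge\sum_{k:\alpha_k=1}\sigma(e_k)$. Both sides have the same number of ones, so they are equal. Thus $\sigma$ permutes the attributes. ■

**Proof of Corollary 1.** Part 1 follows from $\eta=\lambda+O_p\{1/(N\lambda)\}$.

By Möbius inversion, each coefficient of $\hat\theta$ is within $C'\eta$ of that of $\theta^\sigma$, where $C'=2^KC$. Choose $\tau_0\le C'\eta_0$ to be at most half the smallest nonzero absolute slope of any relabeling of $\theta$. If $C'\eta<\tau\le\tau_0$, thresholding retains exactly the nonzero slopes of $\theta^\sigma$. Since $\Delta_N\le\lambda^2$ implies $\eta\le2\lambda$, (8) gives part 2.

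In the DINA or DINO model, each logit is a constant plus $d_j$ times an indicator. By (11) and Lemma 3(2), each item of $\theta^\sigma$ has exactly one nonzero slope. Its estimate is the largest in absolute value when $C'\eta<\tau_0$. This gives part 3. ■

**Proof of Theorem 5.** After reversing all attributes in the DINO case, each item of $\theta$ has one nonzero slope. Take a sequence of samples with $\Delta_N=o(\lambda^2)$, and points $\bar\theta$ whose criterion is at least that of $\theta$. Then

$$\mathrm{KL}(P_N\|P_{\bar\theta})+\sum_{j}\sum_{S\neq\emptyset}\rho_\lambda(\bar\beta^j_S)\le\Delta_N+2.35J\lambda^2, \tag{12}$$

so $P_{\bar\theta}\to P$.

For $j>K$, the covariance of $R^j$ and $Y_a$ under $P$ is $p_a(c_{j,a}-ER^j)$, which is nonzero for some $a$. For $j\le K$, the same holds with $Y'_a$. Under $\bar\theta$, this covariance is bounded in absolute value by a constant times $|\bar\beta^j|_1$. Each item therefore has a slope bounded away from zero, which eventually costs $2.35\lambda^2$. By (12), all remaining slopes are eventually smaller than $\lambda$ in absolute value, and $\mathrm{KL}(P_N\|P_{\bar\theta})\le\Delta_N$.

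Pass to a subsequence on which the index $U_j$ of each large slope is constant and $\bar\theta\to\theta^*\in\bar\Theta$. Then $c^*_{j,\alpha}$ is a function of $\alpha_{U_j}$, so it takes at most two values. By Theorem 1, these are the true values and $\theta^*=\theta^\sigma$. Lemma 3(2–3), applied to the pure items, shows that $\sigma$ is a cube symmetry. Hence the sets $U_j$ give the rows of a matrix $Q'\sim Q$. All points $\bar\theta$ under consideration thus eventually lie in a fixed compact subset of $\Theta$, and a maximizer $\hat\theta$ exists.

If a slope of $\hat\theta$ had absolute value in $(0,\lambda)$, the corresponding derivative of $\ell_N$ would have absolute value $\lambda$. But this derivative is

$$\partial\ell_N(\hat\theta)=\sum_r\{P_N(r)-P_{\hat\theta}(r)\}\frac{\partial P_{\hat\theta}(r)}{P_{\hat\theta}(r)}, \tag{13}$$

which is $O(\sqrt{\Delta_N})=o(\lambda)$ by Pinsker's inequality. Hence all the remaining slopes vanish. ■

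## C Proof of Propositions

**Proof of Proposition 1.** The Fisher information and $\dot P$ have the same null space. The equations (6) involve disjoint pairs of unknowns. Each has a one-dimensional solution space if $z_\alpha=z_{\alpha\oplus k}$, and only the zero solution otherwise. Each edge gives two equations, and (7) determines the rest of $\delta$. Summing (6) shows that the resulting $\delta p$ has sum zero. The nullity is therefore $2m$.

Let $\bar\theta$ be equivalent to $\theta$. The support of each column of $A$ or $B$ is a subcube, on which $z_a$ is constant by Lemma 1(1). If $m=0$, each support is a single point. Since the columns sum to one, $A,B\ge0$, and Lemma 1(2) gives part 2.

For part 3 we use the nonuniqueness of two-item Bernoulli mixtures (cf. Gyllenberg et al., 1994). Let $z_a=z_b$, where $a_k=0$ and $b=a\oplus k$. The classes $a$ and $b$ differ only on items $k$ and $K+k$, where their standardized probabilities $(t,t')$ are $(0,0)$ and $(1,1)$. For small $|\omega|$, replace these by

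$$\Big(\frac{\omega}{p_a+\omega},\,0\Big)\quad\text{and}\quad\Big(1,\,\frac{p_b}{p_b-\omega}\Big),$$

with proportions $p_a+\omega$ and $p_b-\omega$. The weighted sums of $1,t,t',tt'$ are unchanged, so the new parameter is equivalent to $\theta$. For $\omega\ne0$, both items now depend on every attribute. ■

**Proof of Proposition 2.** The claim is immediate for DINA and C-RUM items. In the DINO model, reversing all attributes leaves one slope per item. For a reduced NC-RUM item, and hence for a NIDA item,

$$\operatorname{logit}c_{j,\alpha}=\log c_{j,\alpha}+\sum_{n\ge1}\frac{\pi_j^n}{n}\prod_{k\in S_j}\{r_{jk}^n+(1-r_{jk}^n)\alpha_k\}.$$

The first term has slopes $-\log r_{jk}>0$, and each product has nonnegative coefficients. ■

Write $H=\sum_j|\beta^j|_1$ for the unweighted penalty.

**Lemma 5** *Assume C1 and the tuning of Section 4. Suppose that no minimizer $\bar\theta$ of $H$ among equivalent parameters in $\Theta$ satisfies $Q(\bar\theta)\le Q'$ entrywise for any $Q'\sim Q$. Then the $L_1$ estimator satisfies $\Pr(\hat Q_\tau\sim Q)\to0$.*

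**Proof.** Bounded slopes, together with marginal response probabilities bounded away from 0 and 1, imply bounded intercepts. Hence a minimizer $\theta^*$ exists. Any point $\hat\theta$ whose criterion is at least that of $\theta^*$ satisfies

$$\mathrm{KL}(P_N\|P_{\hat\theta})+\lambda H(\hat\theta)\le\Delta_N+\lambda H(\theta^*).$$

Along samples with $\Delta_N=o(\lambda)$, this gives $P_{\hat\theta}\to P$ and $\limsup H(\hat\theta)\le H(\theta^*)$. Maximizers thus eventually exist and stay in a compact subset of $\Theta$, and each of their limit points is a minimizer. If $\hat Q_\tau=Q'$ along a convergent subsequence, then $\tau\to0$ forces its limit to satisfy $Q(\bar\theta)\le Q'$. ■

**Proof of Proposition 3.** Here $m=0$, so the equivalent parameters are the 24 relabelings. We measure $H$ in units of $\log16$, the common discrimination.

The indicators of the profiles $11,10,01,00$ have $1,2,2,3$ nonzero slopes, respectively, each of absolute value one. A DINA item singles out one profile, and a DINO item singles out the opposite profile. Every cube symmetry therefore has $H=6+10\times4=46$, with 46 nonzero slopes.

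Now let $\sigma$ exchange only the profiles $00$ and $10$. The ideal responses of the four item types become

$$1-\alpha_1-\alpha_2+2\alpha_1\alpha_2,\qquad\alpha_2,\qquad\alpha_1\alpha_2,\qquad1-\alpha_1+\alpha_1\alpha_2 .$$

This gives $H=12+3+10+20=45$, with 42 nonzero slopes. Thus no cube symmetry minimizes $H$.

Under any relabeling other than a cube symmetry, some pure item comes to depend on both attributes, while the other twenty items still do. The resulting Q-matrix has more ones than $Q$, so Lemma 5 applies.

For SCAD, take samples with $\Delta_N=o(\lambda^2)$ and compare with $\theta^\sigma$. This gives $P_{\hat\theta}\to P$ and a penalty of at most $42(2.35\lambda^2)+o(\lambda^2)$. By Proposition 1(2), every limit point is a relabeling. It cannot be a cube symmetry, since the penalty would then eventually be at least $46(2.35\lambda^2)$. Hence $\hat Q_\tau$ eventually has more ones than $Q$. ■

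**Proof of Proposition 4.** Fix a base point with $s_5=0$, all proportions positive, and all other DINA inequalities strict.

*Step 1: near the base point, there is an equivalent parameter with bounded penalty.* The classes $00$ and $01$ differ only on item 3, so they can be merged into one class. The classes $10$ and $11$ agree on items 1 and 2. We replace them by three classes.

Let $\phi:\mathbb R^8\to\mathbb R^8$ be the polynomial map from two weights and six probabilities to the corresponding mixture table on items 3, 4, and 5. Let $y_0$ collect the parameters of the classes $10$ and $11$ at the base point. For each item, use its response distributions in these two classes as a basis. The two components then occupy the cells $000$ and $111$.

At $y_0$, the derivatives of $\phi$ in the weights are these two cells. The derivative in a standardized inward displacement of a probability is the component's weight times the difference between a neighboring cell and its own cell. The six neighbors are the six remaining cells. Hence $\phi$ has a smooth local inverse at $y_0$.

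Choose a product distribution $\nu$ with success probabilities $g_j+t_j(1-s_j-g_j)\in(0,1)$, where $t_3<0$ and $t_4,t_5\in(0,1)$. Its coordinate in cell $110$ is $t_3t_4(1-t_5)<0$. Consider

$$y=\phi^{-1}\{\phi(y_0)-\omega\nu\}.$$

From cell $110$, the probability of item 5 in the second component moves inward from 1 by the standardized amount

$$-\omega\,t_3t_4(1-t_5)/p_{11}+O(\omega^2).$$

For a small fixed $\omega>0$, all six probabilities in $y$ therefore lie in $(0,1)$, and both weights are positive.

Keep $\omega$ and $\nu$ fixed. By continuity, the construction works for every DINA parameter near the base point. The two new components, $\nu$, and the merged class form an equivalent four-class model. Its probabilities lie in a fixed compact subset of $(0,1)$. Its penalty is thus at most a constant $H_0$ throughout this neighborhood.

*Step 2: equivalent parameters with the correct structure have large penalty.* Let $s_5>0$, and let $\bar\theta\in\Theta$ be equivalent to $\theta$ with $Q(\bar\theta)\le Q$. Permuting attributes does not change $H$, so this covers every $Q'\sim Q$.

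Under both parameters, $R^1$, $R^2$, and $Z=(R^3,R^4,R^5)$ are independent given the first attribute. Apply Lemma 1(1) with $K=1$. It shows that the true law of $Z$ given $\alpha_1=1$ equals the law of $Z$ under $\bar\theta$ given some value of the first attribute. The former is a one-attribute model with three pure items, and the latter is a two-class model. By Theorem 1(1), item 5 takes both values $g_5$ and $1-s_5$ under $\bar\theta$. Hence

$$H(\bar\theta)\ge\operatorname{logit}(1-s_5)-\operatorname{logit}g_5.$$

The right side exceeds $H_0$ on a nonempty open set of DINA parameters near the base point. Lemma 5 applies on this set. ■

**Proof of Proposition 5.** Let the odd items measure attribute 1 and the even items attribute 2. We use the coordinates $(\beta,p)$. Let $V$ be the space of directions that change only $p$, the intercepts, and each item's own main effect. For $\delta\in V$, let $F(\delta)$ be the sum of the changes in these main effects. For any direction, let $H(\delta)$ be the sum of the absolute changes in all slopes. Write

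$$\mathcal I(\delta,\delta')=\sum_r\dot P\delta(r)\,\dot P\delta'(r)/P(r).$$

*Step 1: a necessary condition.* Suppose that $Q(\hat\theta)\sim Q$ along a sequence of samples with $\Delta_N=o(\lambda^2)$. Every item of $\hat\theta$ is then pure, so cube symmetries preserve its penalty. By Theorem 3 we may assume that $\theta-\hat\theta$ lies in $V$ and is $O(\lambda)$. Along a subsequence, $(\theta-\hat\theta)/\lambda\to\delta\in V$.

By (13), the derivative of $\ell_N$ at $\hat\theta$ in a direction $\delta'$, divided by $\lambda$, tends to $\mathcal I(\delta,\delta')$. The first-order conditions give

$$\mathcal I(\delta,\delta')=F(\delta')\ \text{ for all }\delta'\in V,\qquad|\mathcal I(\delta,\delta')|\le H(\delta')\ \text{ for all }\delta'. \tag{14}$$

It suffices to find a model in which no $\delta\in V$ satisfies (14).

*Step 2: four items.* Keep items 1–4, with $s_j=g_j=0.2$. Let $p^n\to p^\infty$, with all proportions positive. Take the attributes to be dependent under each $p^n$, and independent under $p^\infty$ with $\Pr(\alpha_1=1)=1/3$.

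The model has 19 parameters and $m=4$, so $\dot P$ has rank 11. By the proof of Lemma 2, its range, after the transform (4), lies in the space of $4\times4$ matrices that have sum zero and vanish at opposite profiles. This space has dimension 11. Hence the range does not depend on $p$, and the maps $\dot P^n$ have uniformly bounded right inverses on it.

Suppose that (14) has a solution $\delta^n$ at every $p^n$, and put $y^n=\dot P^n\delta^n$. Choose $\delta'$ with $\dot P^n\delta'=y^n$ and $H(\delta')=O(\|y^n\|)$. Then (14) gives $\sum_ry^n(r)^2/P^n(r)=O(\|y^n\|)$, so $y^n$ is bounded.

At $p^\infty$, define $\delta^*\in V$ as follows. Set $x_{1,\alpha}=1$ when $\alpha_1=0$, set $x_{3,\alpha}=-2$ when $\alpha_1=1$, and set all other $x_{j,\alpha}$ to zero. Define $\delta^*p$ by (7). Lemma 2 gives $\dot P^\infty\delta^*=0$, while $F(\delta^*)=(2-1)\,0.6/0.16\ne0$. However, (14) gives

$$F(\delta^*)=\sum_ry^n(r)\,\dot P^n\delta^*(r)/P^n(r)\to0,$$

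which is a contradiction. So (14) has no solution at some $p$ with dependent attributes. Fix this $p$.

For $\delta\in V$, $x_{j,\alpha}$ depends only on the item's own attribute. The equations (6) for the two values of the other attribute then have determinant $\pm(p_{00}p_{11}-p_{01}p_{10})\ne0$. Hence $\mathcal I$ is positive definite on $V$. The equalities in (14) thus determine a unique $\delta$, and some $\delta'$ satisfies $|\mathcal I(\delta,\delta')|>H(\delta')$.

*Step 3: six items.* Add items 5 and 6, with intercept zero and main effect $\omega$. At $\omega=0$, the scores of the old parameters are unchanged. For $j=5,6$, the score of a change $\delta f_j$ is

$$(R^j-1/2)\,E\{\delta f_j(\alpha)\mid R^1,\dots,R^4\}.$$

This score vanishes only if $\delta f_j=0$, since $E\{\delta f_j(\alpha)Y_a\}=p_a\,\delta f_j(a)$. The scores of the old parameters, of item 5, and of item 6 are mutually orthogonal. Hence $\mathcal I$ is positive definite on the enlarged space $V$, and the solution of the equalities keeps its old components. The strict violation at $\delta'$ therefore remains.

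The solution is continuous in $\omega$, so the violation persists for small $\omega>0$. This gives the required DINA model. ■
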